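\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Stochastic Neurite Branching with Pruning: Exponential, Algebraic and Logarithmic Loss of Branch Points in Large Stationary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the continuous time BES-model of neurite branching when each terminal segment is also pruned at a constant rate, which we take as the unit rate. For $E>0$ the model has a stationary distribution, with a typical number $N$ of terminal segments. We determine how fast a large stationary tree loses its branch points, and find that the sign of the centrifugal order parameter $S$ selects one of three laws. As $N\to\infty$ with $t$ fixed, the expected fraction of branch points that survive for a time $t$ tends to $e^{-t}$ for every $S<0$, and to the classical value $1/(1+t)$ for $S=0$. For every $S>0$ and large $N$, this fraction lies between two constant multiples of $1/\log t$, uniformly for $2\le t\le e^{cN}$. In this last case the survivors include, with high probability, a complete binary tree of depth $\log_2N-\log_2\log(Nt)-O(1)$, and the lifetime of the first branch point is exponential in $N$. An arbitrarily weak preference for proximal branching therefore gives a sufficiently large tree a long-lived skeleton, although no terminal segment is protected from pruning.
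\end{abstract}

\tableofcontents

\section{Introduction}

Many natural trees lose branches while they gain new ones. Plants shed twigs, lineages disappear from a phylogeny, and developing dendrites both extend and retract their tips \citep{Castro}. Such a tree can keep a constant size while its parts are being replaced. For a neuron, whose connections are carried by its branches, it matters how long the parts last. In this paper we ask whether a branching rule alone can keep a tree's architecture in place when every tip is equally exposed to pruning.

The BES-model \citep{PeltVerwer,Pelt} is a standard stochastic description of dendritic topology. Its parameters $B$ and $E$ set the total branching rate of a tree. Its parameter $S$ divides this rate among the terminal segments according to their centrifugal order. \citet{Elburg} formulated the model in continuous time (the cBES-model), separated the roles of these parameters, and computed the probability of a tree as a finite sum over its histories. He pointed out that pruning could give a stable distribution without a decaying basal branching rate. He also identified the obstacle: with pruning each tree has infinitely many histories. The dependence on $S$ in the presence of pruning was left open.

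Without pruning, the growth rule is known in probability theory as the model of \citet{AS}, who treated $S>0$; see also \citet{DM} and \citet{BP}. \citet{BPP} proved that the height grows linearly with the size when $S<0$. With pruning and $S=0$ one obtains the genealogy of a neutral population, which is described by the coalescent \citep{Kingman} and, at fixed size, by the evolving Moran genealogy \citep{WW}. Related chains that delete and insert leaves, with explicit stationary laws, are studied by \citet{FPRW}. For dendrites, \citet{NPA} recently analyzed a model with growth, side branching and retraction, allowed its rates to vary with depth, and described stationary trees by Galton--Watson processes. In their model a node keeps its depth for life. In the BES-model a single pruning event changes the centrifugal order of a whole subtree, and through the normalization it changes the rate of every tip. We know of no earlier result on the survival of branch points for $S\ne0$.

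We show that the loss of branch points in a large stationary tree is exponential in time for $S<0$, algebraic for $S=0$, and logarithmic for $S>0$. The case $S=0$ is classical in substance and is included for comparison. For $S>0$ we control the infinite set of histories by covering the collapse of a subtree with finite lists of unlikely local events, in the spirit of the contour arguments of \citet{Toom}. For $S<0$ we combine the explosive growth that underlies \citet{BPP} with a cavity argument, in which one tip is prevented from influencing the others.

\section{Model and Analysis}

\subsection{The cBES-model with pruning and its survival laws}

A tree $\gamma$ is a finite rooted binary tree with distinguished left and right daughters. We call its terminal segments \emph{tips} and denote their number by $n$, so that there are $n-1$ branch points. The centrifugal \emph{order} $\nu_s$ of a segment $s$ is the number of branch points between $s$ and the root point. Its \emph{address} is the word of left and right turns that leads to it. A \emph{subtree} is a segment together with everything distal to it. A subtree has the order and address of its first segment, and a branch point has those of the segment that ends in it. We will often use Kraft's identity
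\begin{equation}
\sum_{s\ {\rm tip}}2^{-\nu_s}=1. \label{kraft}
\end{equation}

As in the cBES-model, a tip $s$ branches at rate $\rho_n\pi_s=\beta\,2^{-S\nu_s}$, where
\begin{equation}
\rho_n=bn^{1-E},\qquad \pi_s=\frac{2^{-S\nu_s}}{C_\gamma},\qquad
C_\gamma=\sum_{s\ {\rm tip}}2^{-S\nu_s},\qquad \beta=\frac{\rho_n}{C_\gamma}.
\end{equation}
In addition, when $n\ge2$, each tip is pruned at rate $1$. This fixes the unit of time. Pruning removes the tip and the branch point at its base. The two remaining segments at that branch point fuse, so all orders in the sister subtree drop by one.

We assume $E>0$ and put $N=b^{1/E}$, so that $\rho_n=n(N/n)^E$. The number of tips is then a birth and death chain with stationary law
\begin{equation}
p(n)\ \propto\ \frac1n\left(\frac{N^{n-1}}{(n-1)!}\right)^{E}. \label{pn}
\end{equation}
The tree process is irreducible, and only one tree has $n=1$. It is therefore positive recurrent and converges to a unique stationary distribution. Detailed balance holds for $n$ but fails for trees. For example, attach a tip next to the symmetric tree with four tips. Pruning that tip cannot be undone by one terminal branching.

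From now on $\gamma(t)$, $t\in\mathbb R$, is the stationary process. Let $V(t)$ be the number of branch points of $\gamma(0)$ that still exist at time $t$, and let
\[
\sigma_N(t)=\Ex V(t)/N .
\]
The parameters $E$ and $S$ are fixed and $N$ is large. The letters $c$ and $K$ denote positive constants that may depend on $E$ and $S$ and may change from line to line.

\begin{theorem}\label{main}
Let $E>0$ and let the tree be stationary.
\begin{enumerate}
\item[(a)] If $S<0$, then $\sigma_N(t)\to e^{-t}$ as $N\to\infty$, for each fixed $t>0$.
\item[(b)] If $S=0$, then $\sigma_N(t)\to 1/(1+t)$ as $N\to\infty$, for each fixed $t>0$.
\item[(c)] If $S>0$, there are $c,K>0$ such that for all large $N$,
\[
\frac{c}{\log t}\le\sigma_N(t)\le\frac{K}{\log t}\qquad\text{for all }2\le t\le e^{cN}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{core}
Let $E>0$ and $S>0$, and let the tree be stationary. There are $c,K>0$ such that, for any $t=t_N\in[2,e^{cN}]$, the following hold with probability tending to one as $N\to\infty$.
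\begin{enumerate}
\item[(a)] Every address of length at most $\log_2N-\log_2\log(Nt)-K$ carries a branch point at time $0$, and all these branch points survive until time $t$. In particular, the first branch point survives until time $e^{cN}$.
\item[(b)] No tip of $\gamma(0)$ has order above $\log_2N+\sqrt{(2/S)\log_2N}+K$.
\item[(c)] No branch point of $\gamma(0)$ survives until time $e^{KN}$.
\end{enumerate}
\end{theorem}

The proofs follow subtrees through time. The descendants of a subtree form its \emph{family}, which at any later time is either a subtree or extinct. New branch points arise only at tips, so \emph{the order of a family or of a branch point never increases}. A branch point survives exactly as long as the families of both its daughter subtrees do. Hence $V(t)+1$ is the number of tips of $\gamma(0)$ whose families are alive at time $t$.

\subsection{Terminal segment number and the case $S=0$}

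By (\ref{pn}), successive values of $np(n)$ have ratio $(N/n)^E$. It follows that $\Ex n^j=O(N^j)$ for each $j$, and that $\Prob(|n/N-1|>\delta)$ is exponentially small in $N$ for each $\delta>0$. The expected number of jumps per unit time from states with $|n/N-1|>\delta/2$ is exponentially small as well. So there is $c=c(\delta)>0$ with
\begin{equation}
\Prob\big(|n(t)/N-1|\le\delta\ \text{ for all }|t|\le e^{cN}\big)\ge1-e^{-cN}. \label{window}
\end{equation}

\begin{proof}[Proof of Theorem \ref{core}(c)]
If $n\le2N$, the next $n-1$ events are all prunings with probability $\prod_{i=2}^n(1+(N/i)^E)^{-1}\ge e^{-KN}$. Given this, they take mean time at most $\log(2N)$. So a single tip is reached within time $N$ with probability at least $e^{-KN}/2$. Make such an attempt at each of the times $iN$, $0\le i<e^{2KN}$. By stationarity and Markov's inequality, with probability tending to one at least half of the attempts start with $n\le 2N$. Hence with probability tending to one some attempt succeeds.
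\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
This is the usual coalescent calculation. Condition on the path of $n$, and renumber the tips uniformly at random after each event. For $S=0$ the parent maps between successive numberings are independent, and a branching that produces $n$ tips identifies a uniformly chosen pair.

Trace the tips of $\gamma(t)$ backwards, and let $a$ be their number of ancestors. Prunings leave $a$ unchanged. A branching lowers $a$ by one with probability $a(a-1)w$, where $w=1/(n(n-1))$. It therefore raises $\Ex(1/a)$ by at most $w$. It lowers $y=\Ex(a-1)$ by at least $wy^2$, and so raises $1/y$ by at least $w$. Let $\Sigma$ be the sum of $w$ over the branchings in $[0,t]$. Using Jensen's inequality for the lower bound, we obtain
\[
\frac1{1/n(t)+\Sigma}-1\ \le\ \Ex[V(t)\mid n(\cdot)]\ \le\ \frac1{1/n(t)+\Sigma}.
\]
By (\ref{window}), $n(t)/N\to1$ and $N\Sigma\to t$ in probability. The moment bounds on $n$ allow us to take expectations.
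\end{proof}

\subsection{Probability of losing a proximal subtree}

In this subsection and the next, $S>0$. Put
\[
\varepsilon=10^{-3},\qquad L=13/\varepsilon,\qquad k=\lfloor\log_2(\kappa N)\rfloor,
\]
where $\kappa>0$ is a small constant. Call a time \emph{fast} if $\beta2^{-Sk}\ge L$, and \emph{slow} otherwise. At a fast time every tip of order at most $k$ branches at rate at least $L$. For an integer $t$, \emph{step} $t$ is the interval $[t,t+1]$. A step is \emph{regular} if its slow times have total length at most $1/L$. The next lemma is proved in Appendix \ref{appA}.

\begin{lemma}\label{regular}
There are $\kappa,c_0>0$ such that the event $\mathcal R$, that all steps $t$ with $|t|\le e^{c_0N}$ are regular, has probability at least $1-e^{-c_0N}$.
\end{lemma}

We fix this $\kappa$, and consider only steps in this range. A step is \emph{bad} for a family if the family is alive at its beginning and has at most one tip at its end. Different families are not independent, but their bad steps obey a product bound.

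\begin{lemma}\label{onestep}
Condition on the history up to an integer time $t$, and take $m$ disjoint subtrees of order at most $k$. The probability that step $t$ is regular and is bad for all $m$ families is at most $\varepsilon^m$.
\end{lemma}

\begin{proof}
Let $u$ and $v$ be the slow and the fast time elapsed in the step. Stop if $u$ is about to exceed $1/L$. Define
\[
z=\frac1L+\min\{1,e^{Lv-L+1}\},\qquad y=2\int_v^1z(v')\,dv'+5\Big(\frac1L-u\Big).
\]
Then $z\le2$ and $dz/dv\le Lz-1$. Give a family the value $1$ if it is extinct, $y+z$ if it has one tip, and $y$ if it has more tips.

A family with several tips drops to one tip at rate at most $2$, and then gains $z$. This is offset by the time derivative of $y$, which is $-2z$ at fast times and $-5$ at slow times. A family with one tip dies at rate at most $1$, and then gains at most $1$. Its tip has order at most $k$, so its drift at fast times is at most $-2z+dz/dv-Lz+1\le0$. At slow times its drift is at most $-5+1$.

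An event changes the number of tips in at most one of the families. The product of the $m$ values is therefore a nonnegative supermartingale. Each value starts at no more than
\[
6/L+5/L+1/L+e^{1-L}\le13/L=\varepsilon .
\]
At the end of a regular step $z\ge1$, so the product is at least $1$ on the event in question.
\end{proof}

We now set up the bookkeeping for histories. To \emph{select} a subtree at an integer time means to choose one, or none, by a rule that depends on the history up to that time. A \emph{test} consists of a fixed step and a rule that selects a subtree of order at most $k$ at its beginning. The test succeeds if a subtree is selected and the step is regular and bad for its family. A \emph{certificate} is a finite list of tests in which tests for the same step always select disjoint subtrees. It holds if all its tests succeed. A certificate with $m$ tests has \emph{weight} $\varepsilon^m$. By Lemma \ref{onestep} and successive conditioning, its weight bounds the probability that it holds.

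Say that an event $D$ has \emph{cost} at most $x$, inside a selected family and during a given interval, if there are finitely many certificates such that
\begin{itemize}
\item their tests use only subtrees of that family and steps in that interval;
\item their total weight is at most $x$;
\item at least one of them holds whenever $D\cap\mathcal R$ occurs.
\end{itemize}
Then $\Prob(D\cap\mathcal R)\le x$. Costs add under unions. They multiply under intersections if the two families are disjoint or the two intervals share no step, because in these cases two certificates can be joined into one.

\begin{lemma}\label{collapse}
Let $0\le j\le k$, and let a subtree $F$ of order at most $k-j$ be selected at an integer time, which we call $0$. The event that step $t\ge0$ is bad for $F$ has cost at most $f(\min\{t,2^j\})$ inside $F$ during $[0,t+1]$, where
\[
f(t)=\frac{A\,2^{-t}}{(t+1)^2},\qquad A=\frac1{125}.
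\]
\end{lemma}

\begin{proof}
Orders never increase, so for $t>2^j$ we may select the family anew at time $t-2^j$. It suffices to treat $t\le2^j$. We use induction on $j$, and for given $j$ on $t$. For $j=0$ a single test suffices, since $\varepsilon=f(1)\le f(0)$.

Assume the statement for $j$, let $F$ have order at most $k-j-1$, and put $\tau=2^j$. The values $t\le\tau$ are already covered. Let $\tau<t\le2\tau$, and suppose that step $t$ is bad for $F$.

If the family has one tip at time $1$, then step $0$ was bad for it. Selecting it anew at time $1$ shows that this case costs at most $\varepsilon f(t-1)$.

Otherwise it has two daughter subtrees at time $1$, each of order at most $k-j$. One of their families is alive at time $t$, and step $t$ is bad for it. Let $s+1$ be the last integer time, not exceeding $t$, at which the other is alive. Step $s+1$ is bad for that daughter. If $s<\tau$, this costs at most $f(s)$ during $[1,s+2]$. As $s+2\le t$, we can select the family of $F$ anew at time $s+2$, which gives a further factor $f(t-s-2)$. If $s\ge\tau$, we use the bad steps of the two disjoint daughters, which together cost at most $f(\tau)^2$. There are at most $\tau$ such values of $s$. The total cost is at most
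\begin{equation}
\varepsilon f(t-1)+2\sum_{s=0}^{t-2}f(s)f(t-s-2)+2\tau f(\tau)^2. \label{rec}
\end{equation}
Since $t\ge2$, the first term is at most $\frac92\varepsilon f(t)\le Af(t)$. Also
\[
\sum_{i=1}^{t-1}\frac1{i^2(t-i)^2}=\frac1{t^2}\sum_{i=1}^{t-1}\Big(\frac1i+\frac1{t-i}\Big)^2\le\frac{4\zeta(2)}{t^2}\le\frac{15}{(t+1)^2},
\]
so the second term is at most $120Af(t)$. Since $t\le2\tau$, the third is at most $8A\tau(\tau+1)^{-2}f(t)\le2Af(t)$. Thus (\ref{rec}) is at most $123Af(t)\le f(t)$.
\end{proof}

So the exponent $2^j$ in the bound on late collapse doubles with each order towards the root. We next pass from families to branch points. Call a family \emph{unsettled} in step $t$ if it is alive at time $t$ and either has only one tip, or has a first branch point that is gone at time $t+1$.

\begin{lemma}\label{settle}
If a subtree $F$ of order at most $k-j-1$ is selected at time $0$, with $j\ge0$, then the event that it is unsettled in step $t\ge0$ has cost at most $2^{-\min\{t,2^j\}}$.
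\end{lemma}

\begin{proof}
Again we may assume $t\le2^j$ and use induction on $t$. For $t=0$ take the empty certificate. For $t\ge1$, either the family has one tip at time $1$, or one of its two daughters at time $1$ dies in a step $s+1\le t$. Selecting anew as before, we get cost at most
\[
\varepsilon2^{1-t}+2\sum_{s=0}^{t-2}f(s)2^{s+2-t}+2f(t-1)\le2^{-t}\big(2\varepsilon+8A\zeta(2)+4A\big)\le2^{-t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}(a) and of the lower bound in Theorem \ref{main}(c)]
Let $T=\lceil t\rceil$, and let $j\ge0$ and $\tau\ge1$ be integers to be chosen. Fix an address $\omega$ of length $d=k-j-1$. Let $D_\omega$ be the event that $\omega$ and all its prefixes carry branch points at time $0$ which survive until $T$.

Define times $t_0<\dots<t_{d+1}=0$ by $t_{i+1}-t_i=\tau+d-i$. At time $t_i$ select the subtree $F_i$ whose address is the prefix of $\omega$ of length $i$, if it exists. Suppose that no $F_i$, $i\le d$, is unsettled in a step contained in $[t_{i+1},T]$. The family $F_0$ is the whole tree and never dies. If $F_i$ exists, stays alive and keeps its address until $T$, then its first branch point at time $t_{i+1}$ survives until $T$. Hence $F_{i+1}$ also exists, stays alive and keeps its address. By induction $D_\omega$ occurs.

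Now apply Lemma \ref{settle} to each $F_i$. Writing $m=d-i$, we have $-t_i\le(m+1)(\tau+m)$, and so
\begin{align}
\Prob(D_\omega^c\cap\mathcal R)&\le\sum_{m\ge0}\Big(2^{1-\tau-m}+\big(T+(m+1)(\tau+m)\big)2^{-2^{j+m}}\Big)\nonumber\\
&\le2^{2-\tau}+K(T+\tau)2^{-2^j}. \label{address}
\end{align}

For the lower bound take $\tau=4$ and the least $j$ that makes the last term at most $1/4$. Then $2^j=O(\log t)$, so $d\ge0$ if $t\le e^{cN}$ with $c$ small. We get $\Prob(D_\omega)\ge1/3$ and $\Ex V(t)\ge2^d/3\ge cN/\log t$.

For Theorem \ref{core}(a) take $\tau=\lceil3\log_2N\rceil$ and the least $j$ with $2^j\ge4\log_2(NT)$. Then $d\ge\log_2N-\log_2\log(Nt)-K$, and (\ref{address}) is $O(N^{-3})$. A sum over the at most $N$ addresses completes the proof. The statement about the first branch point follows on taking $c<2^{-K}$.
\end{proof}

\subsection{Erosion of distal subtrees}

For the matching upper bound we must show that branch points further out do disappear. This needs an upper bound on $\beta$, which is proved in Appendix \ref{appB}.

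\begin{lemma}\label{beta}
There are constants $K_0,c_1>0$ and $\eta\in(0,1]$, and a set $\mathcal G$ of trees, with the following properties. The stationary probability of $\mathcal G^c$ decays faster than any power of $N$. Every tree in $\mathcal G$ has $\beta\le K_0N^S$. Starting from any tree in $\mathcal G$, this inequality persists for a time $\eta$ with probability at least $1-e^{-c_1N}$.
\end{lemma}

Let $\ell$ be the least integer with $K_0N^S2^{-S\ell}\le1/8$, so that $\ell=\log_2N+O(1)$. For $0\le d\le\ell$ put $J=2^{\ell-d}$. We write $|F|$ for the number of tips of a subtree $F$.

Two observations will be used repeatedly. First, suppose that a subtree contains $G$ branch points of order at least $i$. Then it has at least $G$ tips of order above $i$. Pruning any of them lowers $G$, and no pruning raises it. So $G$ decreases at rate at least $G$. Second, let $\mathcal L$ be the generator of the process. If $\Psi$ is bounded by a polynomial in $n$, stationarity gives $\Ex\mathcal L\Psi=0$, and by Cauchy--Schwarz the contribution of $\mathcal G^c$ to this expectation decays faster than any power of $N$.

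\begin{proof}[Proof of Theorem \ref{core}(b)]
Let $G^{(i)}$ be the number of branch points of order at least $\ell+i$. There are at most $2G^{(i-1)}$ tips of order at least $\ell+i$, and on $\mathcal G$ each branches at rate at most $2^{-Si}/8$. Stationarity gives
\[
\Ex G^{(i)}\le\tfrac14\,2^{-Si}\,\Ex G^{(i-1)}+N^{-2}\qquad(i\ge1).
\]
Hence $\Ex G^{(i)}\le KN2^{-Si(i+1)/2}+2N^{-2}$. For $i=\lceil\sqrt{(2/S)\log_2N}\rceil$ this tends to zero.
\end{proof}

\begin{lemma}\label{large}
The expected total number of tips in subtrees $F$ of order $d$ with $|F|>4J$ is at most $2^{d+1}$.
\end{lemma}

\begin{proof}
For a subtree $F$ of order $d$, let $G$ be its number of branch points of order at least $\ell$. Then $|F|\le J+G$. Put $x=(G-J)_+$, and let $\Psi$ be the sum of $x^2$ over all subtrees of order $d$.

Pruning a tip of order at most $d$ moves some of these subtrees to order $d-1$. Their daughters replace them in the sum. This cannot raise $\Psi$, since $(G-J)_+^2$ is nondecreasing and superadditive in $G$. Branching at an order below $\ell$ leaves $\Psi$ unchanged.

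On $\mathcal G$, the remaining events raise $G$ by one at rate at most $(J+G)/8$, and lower it at rate at least $G$. The drift of $x^2$ is thus at most $J/4$ if $x=0$. If $x\ge1$ it is at most
\[
\tfrac14(J+x)(2x+1)-(J+x)(2x-1)\le-x^2/4 .
\]
So $\mathcal L\Psi\le(2^dJ-\Psi)/4$ on $\mathcal G$, and stationarity gives $\Ex\Psi\le2^dJ+1\le2^{d+1}J$. Finally, $|F|>4J$ implies $x\ge|F|/2>2J$, and hence $|F|\le x^2/J$.
\end{proof}

\begin{lemma}\label{kill}
There is a constant $K_1$ with the following property. Start from a tree in $\mathcal G$, and let $v$ be a branch point of order $d$ whose subtree has at most $4J$ tips. With probability at least $e^{-K_1J}-e^{-c_1N}$, within time $\eta$ the point $v$ is removed or its order drops.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time at which $v$ is removed, its order drops, or $\beta>K_0N^S$. By Lemma \ref{beta} it suffices to show $\Prob(\tau\le\eta)\ge e^{-K_1J}$.

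We remove the subtree one order at a time. For $i=0,\dots,\ell-d$, let $G_i$ be the number of its branch points of order at least $\ell-i$, and put
\[
g_i=4J2^{-i},\qquad \eta_i=\eta(1-2^{-S})2^{-Si}.
\]
Stage $i$ lasts for a time $\eta_i$. It succeeds if, at its end, $G_i=0$ or $\tau$ has occurred. If all stages succeed then $\tau\le\eta$, because $G_{\ell-d}$ counts $v$ itself.

Suppose that the earlier stages have succeeded and $\tau$ has not occurred. Then stage $i$ starts with $G_i\le g_i$. Until $\tau$ or the first increase of $G_i$, the subtree has at most $2g_i$ tips. So $G_i$ increases at rate at most $g_i2^{Si}$ and decreases at rate at least $G_i$. With $u$ the time remaining in the stage, consider
\[
\exp(-g_i2^{Si}u)\,(1-e^{-u})^{G_i}.
\]
Set this quantity permanently to $1$ at $\tau$, or to $0$ at the first increase of $G_i$ if that comes earlier. The two rate bounds show that it is a submartingale. The stage therefore succeeds with probability at least
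\[
\exp(-g_i2^{Si}\eta_i)(1-e^{-\eta_i})^{g_i}\ge e^{-K(i+1)g_i}.
\]
Since $\sum_i(i+1)g_i\le16J$, the lemma follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}(c)]
For bounded $t$ the bound follows from $\Ex n=O(N)$. Otherwise let $J$ be the largest power of two with $K_1J\le\frac12\log t$, and define $d$ by $J=2^{\ell-d}$. If $t\le e^{cN}$ with $c$ small, then $d\ge0$, and the probability in Lemma \ref{kill} is at least $\frac12t^{-1/2}$.

Call the branch points of $\gamma(0)$ old. Let $O(s)$ be the number of old branch points that have order at least $d$ at time $s$. It is nonincreasing in $s$. Let $R(s)$ count those that have order exactly $d$ and carry at most $4J$ tips. By Lemma \ref{kill},
\[
\Ex[O(s)-O(s+1)]\ge\tfrac12t^{-1/2}\,\Ex[R(s);\gamma(s)\in\mathcal G].
\]
Summing over the integers $0\le s\le t-1$, we find one for which $\Ex[R(s);\gamma(s)\in\mathcal G]\le KNt^{-1/2}$.

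Every branch point proximal to an old one is old. So each old branch point at time $s$ either has order below $d$, or lies in a subtree counted by $R(s)$, or lies in one of the large subtrees of Lemma \ref{large}. As $JR(s)\le2^\ell$ always, the set $\mathcal G^c$ contributes $o(1)$, and
\[
\Ex V(t)\le\Ex V(s)\le2^d+4J\cdot KNt^{-1/2}+2^{d+1}+o(1)=O(N/\log t).\qedhere
\]
\end{proof}

\subsection{Evaluating survival for negative $S$}

Let $S<0$, put $r=2^{-S}>1$, and fix $t>0$. Constants may now depend on $t$. When a tip branches, we regard its left daughter as the same tip and its right daughter as its offspring. Each tip then has an independent exponential lifetime of mean $1$. The exception for a tree with a single tip is negligible by (\ref{window}). We condition on $\gamma(0)$, and may assume $N/2\le n(0)\le2N$.

We will show that on average only $o(N)$ initial tips branch during $[0,t]$. Given $\theta\in(0,1)$, call an initial tip $s$ \emph{prominent} if $\pi_s>\theta$ at some time in $[0,t]$ at which $s$ is alive and has not yet branched. We treat prominent tips and the other tips separately.

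\begin{lemma}\label{prominent}
For fixed $\theta$, the expected number of prominent tips is $O(N/\log N)$.
\end{lemma}

\begin{proof}
The height of a subtree is the largest order of its tips relative to its own order. Let $n_h$ be the number of subtrees of $\gamma(0)$ of height exactly $h$. We have $\sum_hn_h\le4N$, and the sum of $1/h$ over $[N^{1/4},N^{1/2}]$ is of order $\log N$. So some $h$ in this interval satisfies
\[
hn_h\le KN/\log N .
\]
Put $H=\lceil4e^th\rceil$. The maximal subtrees of $\gamma(0)$ of height at most $H$ partition the tips. Call one of them \emph{tall} if its height is at least $h$ or it is the whole tree, and \emph{short} otherwise. A subtree of height at least $h$ contains one of height exactly $h$, so at most $n_h+1$ are tall.

Let $F$ be tall. For each living initial tip $s$ of $F$, let $o_s\le H$ be the number of surviving initial branch points of $F$ on the path to $s$. The order of $s$ relative to the family of $F$ is at least $o_s$, with equality if $s$ has not branched. Rank these tips by decreasing $o_s$, with a fixed rule for ties, and list the first $M=\lceil1/\theta\rceil$. An unbranched tip with $\pi_s>\theta$ is on the list, since each tip ranked before it also has a share above $\theta$.

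The numbers $o_s$ never increase. So the list can gain members only when one of its members dies or loses an initial branch point of $F$ on its path. A branch point is removed at rate at most $2$, so such events occur at rate at most $M(2H+1)$. The expected number of tips ever listed is thus at most $M+tM^2(2H+1)$. All tall subtrees together contribute $O(h(n_h+1))=O(N/\log N)$.

Let $F$ be short. By maximality its sister $F'$ has height at least $H$. Choose one tip from each of $H$ side subtrees along a longest path in $F'$. Except with probability $e^{-ch}$, at least $2h$ of these tips live until time $t$. The family of $F'$ then has height at least $2h-1$ throughout $[0,t]$. It remains the sister of the family of $F$ while the latter is alive. Every unbranched initial tip of $F$ therefore has $\pi_s\le r^{-h}$, which is less than $\theta$ for large $N$. Short subtrees contribute at most $2Ne^{-ch}$.
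\end{proof}

The idea for the other tips is as follows. If such a tip has an appreciable chance to branch once, it also has an appreciable chance to branch very many times. This can be true of only a few tips, because the whole tree branches only $O(N)$ times.

\begin{lemma}\label{cavity}
For each $\alpha\in(0,1)$ there is $\theta>0$ such that, for large $N$, the stationary expected number of initial tips that branch in $[0,t]$ without being prominent is at most $4\alpha N$.
\end{lemma}

\begin{proof}
Fix an initial tip $s$. In the \emph{reference process} $\gamma^\circ$, started from $\gamma(0)$, the tip $s$ neither branches nor is pruned. All other tips follow the rules of the model, with $s$ still counted in $n^\circ$ and $C_{\gamma^\circ}$. Let $x(u)$ be the value of $\pi_s$ in $\gamma^\circ(u)$, and put
\[
\Lambda(u)=\int_0^u\rho_{n^\circ(v)}\,x(v)\,dv .
\]
Let $\tau$ be the minimum of $t$ and the first time at which $x>\theta$ or $n^\circ\notin[N/2,2N]$. Put $q_s=\Prob(\Lambda(\tau)\ge\alpha)$.

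The true process can be coupled to agree with $\gamma^\circ$ until $s$ is pruned or branches. If $s$ is still alive, it branches when $\Lambda$ reaches an independent exponential variable of mean $1$. Hence
\begin{equation}
\Prob\big(s\text{ branches by }t,\ s\text{ is not prominent},\ n\in[N/2,2N]\text{ on }[0,t]\big)\le\alpha+q_s. \label{first}
\end{equation}

To bound $q_s$, fix an integer $m$ and introduce a second law $\mathbb Q$. Under $\mathbb Q$ the reference process runs unchanged, and a family grows at the position of $s$ without affecting it. The tips of this family are pruned at rate $1$. They branch at rate $\beta^\circ r^\nu$, where $\nu$ is the order in the combined tree and $\beta^\circ=\rho_{n^\circ}/C_{\gamma^\circ}$. Stop at the time $\tau^*$, defined as the first of: $\tau$, the time at which $\Lambda=\alpha$, the pruning of $s$, and the $m$-th branching in the family.

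Under the true law we define the same quantities up to $\tau^*$, by letting $\gamma^\circ$ be the tree with the family of $s$ collapsed to one tip. The two stopped processes have the same pruning rates, and all their branching rates differ by the common factor $\phi=\beta/\beta^\circ$. Before $\tau^*$ we have $0\le n-n^\circ\le m$ and $1\le C_\gamma/C_{\gamma^\circ}\le1+mr^mx$. So $\phi$ is bounded away from $0$ and $\infty$, and $|\phi-1|\le K_m(x+1/N)$. Here and below $K_m$ denotes constants that depend on $m$ but not on $\theta$. The relative entropy of the stopped laws is
\[
\Ex_{\mathbb Q}\int_0^{\tau^*}\beta^\circ C_\gamma\,(\phi-1-\log\phi)\,du
\le K_m\Ex_{\mathbb Q}\int_0^{\tau^*}\rho_{n^\circ}(x^2+N^{-2})\,du\le K_m(\theta+1/N),
\]
where we used $x\le\theta$ and $\Lambda(\tau^*)\le1$. By Pinsker's inequality, their total variation distance is at most $K_m(\theta+1/N)^{1/2}$.

Under $\mathbb Q$, condition on a reference path with $\Lambda(\tau)\ge\alpha$. Let $\xi_0,\xi_1,\dots$ be the independent exponential variables of mean $1$ that drive the successive branchings of $s$ itself. Let $Y_i$ be the number of its first $i$ offspring whose lifetimes exceed $t$. After $i$ branchings, and up to time $t$, a living $s$ branches at rate at least $r^{Y_i}\,d\Lambda/du$. Suppose that the lifetime of $s$ exceeds $t$ and that
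\[
Z=\sum_{i\ge0}\xi_i\,r^{-Y_i}<\alpha .
\]
Then the process is stopped by the $m$-th branching in the family.

The variable $Y_i$ is binomial with parameters $i$ and $e^{-t}$, so $\Ex Z<\infty$. A sufficiently late tail of the series is therefore below $\alpha/2$ with probability at least $1/2$. Independently, the finitely many earlier $\xi_i$ have sum below $\alpha/2$ with positive probability. So $p=e^{-t}\,\Prob(Z<\alpha)$ is positive, and it does not depend on $m$, $\theta$ or $N$. Returning to the true law,
\[
\Prob(\text{the family of $s$ branches at least $m$ times by }t)\ge pq_s-K_m(\theta+1/N)^{1/2}.
\]

Sum over $s$ and average over $\gamma(0)$. The families are disjoint, and the expected total number of branchings in $[0,t]$ is $t\Ex\rho_n\le t\Ex n\le KN$. Therefore
\[
\Ex\sum_sq_s\le\frac Np\Big(\frac Km+2K_m(\theta+1/N)^{1/2}\Big).
\]
Choose $m$ large and then $\theta$ small, so that this is at most $\alpha N$ for large $N$. The lemma now follows from (\ref{first}) and (\ref{window}).
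\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
By Lemmas \ref{prominent} and \ref{cavity}, the expected number of initial tips that branch in $[0,t]$ is $o(N)$. On the event in (\ref{window}), any other initial tip has a living family at time $t$ exactly when its own lifetime exceeds $t$. Hence $\Ex V(t)+1=e^{-t}\Ex n+o(N)$, and $\Ex n/N\to1$.
\end{proof}

\section{Discussion}

The parameter $S$ was introduced to describe the shape of dendrites. With pruning it also decides how long their architecture lasts. The parameters $b$ and $E$ set the size of the tree, but they do not affect which of the three laws applies. For $S<0$, growth abandons almost all existing tips, which then disappear one by one. For $S=0$, subtrees are lost by neutral drift. For $S>0$, a shrinking subtree exposes tips of low order, and these receive more of the branching. Theorems \ref{main} and \ref{core} show that this feedback alone preserves of the order of $N/\log t$ branch points over a time $t$. In the model, therefore, long-lived proximal branches require no separate mechanism that protects them.

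The survival curve $\sigma_N(t)$ can in principle be measured by repeated imaging, and would give information on the sign of $S$ in addition to that from symmetry indices. Our results are asymptotic in $N$, however, and we have made no effort to obtain good constants. They give no quantitative prediction for a dendrite with a few tens of tips. The model also ignores segment lengths and assumes that the pruning rate is independent of order and age.

Several questions remain open. For $S<0$ we have treated only fixed $t$, and we have not described the stationary shape. The results of \citet{BPP} suggest a height proportional to $N$. The crossover between the three laws, when $S$ tends to zero as $N$ grows, is also unknown. Finally, Lemmas \ref{onestep}--\ref{settle} use only that tips of low order branch quickly for most of the time. They therefore apply to any terminal branching rule with this property and the same pruning, including such rules among the $\pi,\rho$-models of \citet{Elburg}.

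\appendix
\section{Details on the normalization factor for $S>0$}

\subsection{Proof of Lemma \ref{regular}}\label{appA}

Put $S'=\min\{S,1\}$. While $n\in[N/2,2N]$ we have $\rho_n\ge2aN$, for a constant $a>0$. At a slow time, concavity and (\ref{kraft}) bound the total branching rate of the tips of order at least $k$ by
\[
L\sum_{s\ {\rm tip}}2^{-S'(\nu_s-k)}\le L\,2^{S'k}n^{1-S'}\le2L\kappa^{S'}N.
\]
Choose $\kappa<1$ with $2L\kappa^{S'}\le a$ and $6\kappa\le a/L$. Then at slow times the tips of order below $k$ branch at total rate at least $aN$.

Let $I<2^k$ be the number of branch points of order below $k$. Each such branching raises $I$ by one. Only the pruning of a tip of order at most $k$ can lower $I$, and it does so by at most one. By (\ref{kraft}) there are at most $2^k\le\kappa N$ such tips. Except with probability $e^{-cN}$, a step thus contains at most $2\kappa N$ of these prunings, and so at most $3\kappa N$ of these branchings.

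In an irregular step during which $n\in[N/2,2N]$, the integrated rate of these branchings is at least $aN/L\ge6\kappa N$. A counting process, run on the clock of its integrated rate, is a unit Poisson process. So the probability that the integrated rate is this large while the count is at most $3\kappa N$ is at most $e^{-cN}$. The lemma follows from (\ref{window}) and a sum over the steps, with $c_0$ small. \qed

\subsection{Proof of Lemma \ref{beta}}\label{appB}

For $S\ge1$, convexity and (\ref{kraft}) give $C_\gamma\ge n^{1-S}$, so $\beta=O(N^S)$ whenever $n\in[N/2,2N]$. In this case we take $\mathcal G=\{3N/4\le n\le3N/2\}$ and put $c_2=1/4$.

For $S<1$ consider
\[
W=\sum_{s\ {\rm tip}}2^{-(1-S)\nu_s}.
\]
Branching at $s$ raises $W$ by $(2^S-1)2^{-(1-S)\nu_s}\le1$. By (\ref{kraft}), branching contributes exactly $(2^S-1)\beta$ to the drift of $W$, whatever the shape of the tree. Pruning $s$ lowers $W$ by at most $2^{-(1-S)\nu_s}$. Since $e^{-x}-1\le-x/2$ and $e^x-1\le2x$ on $[0,1]$,
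\[
\mathcal Le^{-W}\le e^{-W}\big(2W-\tfrac12(2^S-1)\beta\big).
\]
Concavity gives $C_\gamma\le n^{1-S}$. So for $n\in[N/2,2N]$ we have $\frac12(2^S-1)\beta\ge5w$, where $w$ is a fixed positive multiple of $N^S$. For such $n$, the right side above is at most $-3we^{-w}$ if $W\le w$, at most $0$ if $w<W\le2w$, and at most $4we^{-2w}$ if $W>2w$. For all other $n$ it is at most $1$. Stationarity and (\ref{window}) yield
\[
\Prob(W\le w)\le2e^{-w}+2e^{w-cN},
\]
which decays faster than any power of $N$.

Let $\ell_0=\log_2N+O(1)$ be the least integer with $2N2^{-(1-S)\ell_0}\le w/2$, and let $X$ be the number of tips of order at most $\ell_0$. By H\"older's inequality and (\ref{kraft}), these tips contribute at most $X^S$ to $W$. So $W>w$ and $n\le2N$ imply $X^S\ge w/2$, and hence $X\ge2c_2N$ for a constant $c_2\in(0,1/4]$. We take
\[
\mathcal G=\{3N/4\le n\le3N/2,\ X\ge2c_2N\}.
\]
An event lowers $X$ by at most one. During the first $c_2N$ events after a start in $\mathcal G$ we therefore have $C_\gamma\ge c_2N2^{-S\ell_0}\ge cN^{1-S}$.

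In both cases, during the first $c_2N$ events after a start in $\mathcal G$, the number $n$ stays in $[N/2,2N]$, we have $\beta\le K_0N^S$, and the total event rate is $O(N)$. For $\eta$ small enough, these events take longer than $\eta$ except with probability $e^{-c_1N}$. \qed

\begin{table}[htbp]
\centering
\begin{tabular}{ll}
\hline
$n$, $N$ & number of tips and its typical value $b^{1/E}$\\
$\nu_s$, $\pi_s$ & order of a tip and its share of the branching rate\\
$\beta$ & common factor $\rho_n/C_\gamma$ in the branching rates\\
$V(t)$, $\sigma_N(t)$ & number of surviving branch points, and its mean divided by $N$\\
\hline
$k$ & order up to which tips branch quickly most of the time\\
$\ell$ & order from which tips branch slowly on $\mathcal G$\\
$\mathcal R$ & event that all steps in the time range are regular\\
$\mathcal G$ & set of trees on which $\beta$ is controlled\\
\hline
\end{tabular}
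\caption{Main notation.}
\end{table}

\end{document}
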